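# Complete Causal Identification across Lossy Abstractions

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal abstractions are useful because they discard detail, yet Partial Cluster DAGs have been aligned with interventionally consistent $\alpha$-abstractions only when the range maps are bijective. In this paper we determine what a Partial Cluster DAG implies when any prescribed set of clusters may lose information. Its do-calculus is then unsound: the back-door and front-door formulas can fail at zero abstraction error. We obtain the correct calculus by replacing c-components with the strongly connected components of an auxiliary directed graph. We show that three identities account for all equality constraints on the abstract model, and that a graphical normal form decides when two causal queries coincide. Our main result is a necessary and sufficient criterion, checkable in polynomial time, for identifying an abstract conditional effect from any combination of base-level and abstract-level experiments.

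## 1 Introduction

Causal models let us predict the outcome of interventions that we have not performed. A Structural Causal Model (SCM) comes with a graph, and the do-calculus reads from that graph which interventional ($\mathcal L_2$) quantities follow from the available data (Pearl, 2009).

Data, however, are seldom kept in full detail. One hospital may record a complete blood panel and an exact dosage, while another records a risk class and the name of a drug. A causal abstraction relates a detailed *base* model to such a coarse *abstract* model. Graphical abstractions, like Cluster DAGs (Anand et al., 2023), group the variables. Functional abstractions, like $\alpha$-abstractions (Rischel, 2020), also merge their values, and are called $\mathcal L_2$-consistent if merging commutes with intervening.

Schooltink and Zennaro (2025) connected the two views. Under faithfulness, they matched $\mathcal L_2$-consistent $\alpha$-abstractions having *bijective* range maps with Partial Cluster DAGs (PCDAGs). A bijective map only relabels the values of a cluster. For maps that merge values, they showed that an edge can become superfluous, and suggested that the PCDAG otherwise remains a valid description. This leaves open the question that matters when an abstraction is put to use: *given the PCDAG and a consistent but lossy abstraction, which causal conclusions can we draw?*

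We first show that the PCDAG cannot be read in the usual way (Example 1). We then answer the question for every PCDAG, every set of lossy clusters and all finite abstract ranges with at least two values:

1. We find all equality constraints on the abstract interventional distributions (Thms. 1 and 2).
2. We characterize when two causal queries are equal, which gives the exact scope of each rule of the do-calculus (Thm. 3). In general, d-separation in no graph on the abstract variables yields the right independences (Example 2).
3. We characterize when an abstract conditional effect is identifiable from experiments of which some are recorded at the base level and others at the abstract level (Thm. 4).

**Related Work.** For a single model, identification rests on the c-component factorization of Tian and Pearl (2002). Completeness was proved by Shpitser and Pearl (2006) and Huang and Valtorta (2006), and extended to collections of experiments and conditional effects by Lee et al. (2019) and Kivva et al. (2023). Evans (2018) found all equality constraints on the observational distribution. These works concern the case without lossy clusters, for which we claim no novelty. We borrow from them the extraction of factors, parity counterexamples, and Evans's technique of spreading mean-zero perturbations of the uniform distribution over a connected set. Strongly connected components also appear in identification with feedback (Forré and Mooij, 2019), whereas all our models are acyclic.

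Anand et al. (2023), Englberger and Dhami (2025) and Nykänen et al. (2026) study do-calculus or identification on clustered graphs. Xia and Bareinboim (2024) merge values under an invariance condition imposed for every exogenous value, which we discuss in Sec. 6. Xia and Bareinboim (2025) drop that condition by translating abstract interventions into soft ones. We keep hard interventions and require consistency in distribution. Massidda et al. (2026) study the loss of causal sufficiency in linear abstractions, and Schooltink and Zennaro (2026) use embeddings to merge data of different resolutions. To our knowledge, no complete calculus or identification criterion has been published for lossy $\mathcal L_2$-consistent abstractions.

## 2 Preliminaries

**Notation.** Abstract variables $A_i$ are indexed by $N=\{1,\dots,n\}$. Each has a fixed finite range of size $r_i\ge2$. For $S\subseteq N$ we write $a_S$ for a value of $A_S$, put $a=a_N$ and $r_S=\prod_{i\in S}r_i$, and let $\mathbb E_i$ denote the uniform average over $a_i$. In a graph on $N$, $\mathrm{pa}(S)$ is the set of parents of members of $S$, and $\mathrm{fam}(S)=S\cup\mathrm{pa}(S)$. A *sink* of $S$ is a member of $S$ with no child in $S$.

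### 2.1 Causality

Our SCMs are acyclic, with mutually independent exogenous variables and finite endogenous ranges. The graph of an SCM has a directed edge for each endogenous argument of a mechanism, and a bidirected edge for each pair of mechanisms that share an exogenous argument. A nonempty set is *c-connected* if the bidirected edges inside it connect it. The *c-components* of a set are its maximal c-connected subsets. We do not assume faithfulness, but see App. A.3.

### 2.2 Graphical Abstraction

Let $V_1,\dots,V_n$ be disjoint clusters of endogenous variables of a base model $\mathcal M$. The other endogenous variables form the *remainder*. A directed path is *mediated* if all its interior vertices lie in the remainder.

**Definition 1 (PCDAG; Schooltink and Zennaro, 2025).** The PCDAG $G$ has vertex set $N$. For $i\ne j$, it contains $i\to j$ if a mediated path leads from $V_i$ to $V_j$. It contains $i\leftrightarrow j$ if some exogenous or remainder variable has mediated paths into both $V_i$ and $V_j$. The graph $G$ is required to be acyclic.

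### 2.3 Functional Abstraction

**Definition 2 (Consistent $\alpha$-Abstraction).** An $\alpha$-abstraction from $\mathcal M$ to an SCM $\mathcal M'$ over $A_1,\dots,A_n$ consists of clusters $V_i$ and surjections $\alpha_i$ from the range of $V_i$ to that of $A_i$. It is *$\mathcal L_2$-consistent* if, for all disjoint $X,Y\subseteq N$ and every value $v_X$, the map $\alpha_Y$ pushes $P_{\mathcal M}(V_Y\mid do(v_X))$ forward to $P_{\mathcal M'}(A_Y\mid do(\alpha_X(v_X)))$.

We collect the interventional distributions in a *base family* and an *abstract family*, both indexed by $S\subseteq N$:
$$Q_S(v)=P_{\mathcal M}(v_S\mid do(v_{N\setminus S})),\qquad q_S(a)=P_{\mathcal M'}(a_S\mid do(a_{N\setminus S})).$$
Consistency then says that, for all $S$ and $a$,
$$\sum_{v_S\in\alpha_S^{-1}(a_S)}Q_S(v)=q_S(a)\qquad\text{for every }v_{N\setminus S}\in\alpha_{N\setminus S}^{-1}(a_{N\setminus S}).\tag{1}$$

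**Definition 3 (Lossy Clusters).** For $L\subseteq N$, let $\mathfrak A(G,L)$ be the class of $\mathcal L_2$-consistent $\alpha$-abstractions with PCDAG $G$ such that $\alpha_i$ is bijective for all $i\notin L$ and $Q_N>0$. We call the clusters in $L$ *lossy*.

Since $Q_S\ge Q_N$, all $Q_S$ and $q_S$ are positive. Nothing is assumed about the edges of $\mathcal M'$. Bijective abstractions correspond to $L=\emptyset$, and arbitrary range maps to $L=N$.

## 3 Aligning Graphical and Functional Consistency under Loss

We start by showing what goes wrong once values are merged.

**Example 1.** Let $U,A_1,A_2$ be fair bits and let $E_1,E_2,E_3$ be Bernoulli$(\eta)$ for a small $\eta>0$, all independent. The base variables are $V_1=(A_1,H_1)$, $V_2=(A_2,H_2)$ and $V_3=A_3$, where
$$H_1=U\oplus E_1,\qquad H_2=H_1\oplus E_2,\qquad A_3=H_2\oplus U\oplus E_3 .$$
The PCDAG is the front-door graph $1\to2\to3$, $1\leftrightarrow3$. Let $\alpha$ discard $H_1$ and $H_2$.

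Without intervention, $A_3$ equals $E=E_1\oplus E_2\oplus E_3$. Under any intervention on $V_1$, $V_2$ or both, $A_3$ is a fair bit independent of $(A_1,A_2)$. The SCM
$$A_1=U_1,\qquad A_2=U_2,\qquad A_3=A_1\oplus A_2\oplus U_1\oplus U_2\oplus E,$$
with fair bits $U_1,U_2$, behaves in the same way, so the abstraction is $\mathcal L_2$-consistent.

The abstract variables are observationally independent. Hence the front-door formula for $P(A_3=1\mid do(a_1))$ and the back-door formula for $P(A_3=1\mid do(a_2))$ both return $P(E=1)\le3\eta$. Both true values are $1/2$.

Here discarded detail travels along the directed path and is compared with the confounder at its end. Every intervention destroys the match equally, so consistency does not detect the detail. The same happens if $U$ is an observed variable placed in the remainder. The next definition captures such round trips.

**Definition 4 ($\alpha$-Components).** Draw an arc $i\Rightarrow j$ if $i\leftrightarrow j$, or if $i\to j$ and $i\in L$. A nonempty set is *tied* if it is strongly connected by the arcs inside it. The *$\alpha$-components* of $S$ are its maximal tied subsets.

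The $\alpha$-components partition $S$, and each is a union of c-components of $S$. For $L=\emptyset$ the two notions coincide.

**Definition 5 ($(G,L)$-Family).** Real functions $(q_S(a))_{S\subseteq N}$ with $q_\emptyset=1$ form a *$(G,L)$-family* if, for all $S$:

- **(C1)** $q_S$ depends only on $a_{\mathrm{fam}(S)}$;
- **(C2)** $\sum_{a_i}q_S=q_{S\setminus\{i\}}$ for every sink $i$ of $S$;
- **(C3)** $q_S=\prod_Bq_B$, where $B$ ranges over the $\alpha$-components of $S$.

A family is *$\delta$-uniform* if $|r_Sq_S(a)-1|\le\delta$ for all $S$ and $a$. We use the same terms for families on base ranges.

**Theorem 1 (Soundness).** *For every abstraction in $\mathfrak A(G,L)$, the base family is a $(G,\emptyset)$-family and the abstract family is a $(G,L)$-family.* [Proof in App. B.1.]

No further equality holds throughout the class.

**Theorem 2 (Completeness of the Constraints).**

*(a) There is $\delta>0$ such that every $\delta$-uniform $(G,L)$-family is the abstract family of a member of $\mathfrak A(G,L)$.*

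*(b) A polynomial in the numbers $q_S(a)$ vanishes throughout $\mathfrak A(G,L)$ if and only if it vanishes on all $(G,L)$-families.* [Proof in App. B.2.]

The proof parametrizes the solutions of (C1)–(C3) by one interaction term per tied set. It then builds a base model in which an interaction appears exactly when no member of its set is intervened on.

## 4 Re-Aligning the Do-Calculus

A *query* is a function $P_{\mathcal M'}(a_Y\mid do(a_X),a_Z)$ of $a$, where $X,Y,Z\subseteq N$ are disjoint and $Y\ne\emptyset$. We now isolate the part of the graph on which it depends.

**Definition 6 (Core).** Let $D$ consist of $Y\cup Z$ and all vertices with a directed path to $Y\cup Z$ that avoids $X$. Two $\alpha$-components $B,B'$ of $D$ are *linked* if $\mathrm{fam}(B)\cap\mathrm{fam}(B')$ contains a vertex outside $X\cup Z$. The *core* $K$ of the query is the union of the $\alpha$-components of $D$ that meet $Y$ and those connected to them by a sequence of links.

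Every component of the core can affect the query. To state this, fix nowhere-zero functions $\psi_i(a_i)$ with $\mathbb E_i\psi_i=0$ and $\mathbb E_i\psi_i^2=1$, and write $\psi_T=\prod_{i\in T}\psi_i$.

**Lemma 1 (Witnesses).** *Let $B_0$ be an $\alpha$-component of $K$ and let $J\subseteq\mathrm{fam}(B_0)\cap(X\cup Z)$. There are a collection $\mathcal B\ni B_0$ of $\alpha$-components of $K$, sets $T_B$ for $B\in\mathcal B$, and a set $T\supseteq J$ such that*
$$q_S=r_S^{-1}\prod_{B\in\mathcal B,\ B\subseteq S}(1+\theta_B\psi_{T_B})\tag{2}$$
*is a $(G,L)$-family for all real $\theta_B$. For small $\theta_B$, the query takes the value $r_Y^{-1}\big(1+\psi_T\prod_{B\in\mathcal B}\theta_B\big)$ in this family.* [Proof in App. B.3.]

**Theorem 3 (Normal Form of Queries).**

*(a) Throughout $\mathfrak A(G,L)$,*
$$P_{\mathcal M'}(a_Y\mid do(a_X),a_Z)=\frac{\sum_{a_{K\setminus(Y\cup Z)}}q_K(a)}{\sum_{a_{K\setminus Z}}q_K(a)}.\tag{3}$$

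*(b) For $j\in X\cup Z$, the query is constant in $a_j$ throughout $\mathfrak A(G,L)$ if and only if $j\notin\mathrm{fam}(K)$.*

*(c) Two queries $P_{\mathcal M'}(a_Y\mid do(a_{X_k}),a_{Z_k})$ with cores $K_k$, $k=1,2$, are equal throughout $\mathfrak A(G,L)$ if and only if $K_1=K_2$ and $Z_1\cap K_1=Z_2\cap K_2$.* [Proof in App. B.4.]

Each rule of the do-calculus equates two queries, so (c) decides exactly when it survives. Part (b) replaces d-separation: $A_Y\perp\!\!\!\perp A_W\mid A_Z$ always holds if and only if $W\cap\mathrm{fam}(K)=\emptyset$, where $K$ is the core of $P(a_Y\mid a_{Z\cup W})$.

One might hope to obtain the same result by adding edges to the PCDAG. This is impossible.

**Example 2.** Take the vertices $1,2,3,1',2',3'$ with $L=Z=\{1,2,3\}$. Let $i\leftrightarrow i'$ for $i=1,2,3$, and let $1\to2'$, $2\to3'$, $3\to1'$. The queries $P(a_{1'}\mid a_Z,a_{2'})$ and $P(a_{1'}\mid a_Z,a_{3'})$ both have core $\{1,1'\}$. Hence we always have
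$$A_{1'}\perp\!\!\!\perp A_{2'}\mid A_Z\qquad\text{and}\qquad A_{1'}\perp\!\!\!\perp A_{3'}\mid A_Z .$$
The six vertices together are tied, so $A_{1'}\perp\!\!\!\perp(A_{2'},A_{3'})\mid A_Z$ fails in some consistent abstraction. In any graph, the first two d-separations imply the third.

## 5 Identification across Levels

We now suppose that some experiments are recorded at the abstract level and others at the base level. An experiment is described by the set of clusters that are not intervened on, so $N$ stands for observational data.

**Definition 7 (Identifiability).** Let $\mathcal S_{\rm abs}$ and $\mathcal S_{\rm base}$ be collections of subsets of $N$. A query is *identifiable* if it has the same value in any two members of $\mathfrak A(G,L)$ that share their cluster ranges, their maps $\alpha_i$, their $q_S$ for $S\in\mathcal S_{\rm abs}$, and their $Q_S$ for $S\in\mathcal S_{\rm base}$.

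The obstruction is a version of the hedge of Shpitser and Pearl (2006).

**Definition 8 ($\alpha$-Hedge).** An *$\alpha$-hedge* for a tied set $B$ is a tied set $F\supsetneq B$ all of whose sinks lie in $B$. A set $S$ *$\alpha$-exposes* $B$ if it contains $B$ but no $\alpha$-hedge for $B$. We say *c-exposes* when $L$ is replaced by $\emptyset$.

**Lemma 2 (Extraction).** *Whether $S$ $\alpha$-exposes $B$ can be decided in polynomial time. If it does, one rational formula computes $q_B$ from $q_S$ in all positive $(G,L)$-families.* [Proof in App. B.5.]

In the other direction, a change at $B$ can be hidden simultaneously from all sets that do not expose it.

**Lemma 3 (Splicing).** *Let $B$ be tied, and let $q,q'$ be $(G,L)$-families that agree on every $S\not\supseteq B$. Define their splice at $B$ to be $q'_S$ if $S$ $\alpha$-exposes $B$, and $q_S$ otherwise. The splice is a $(G,L)$-family.* [Proof in App. B.6.]

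Applying these lemmas at both levels gives our main result.

**Theorem 4 (Complete Identification across Levels).** *A query is identifiable if and only if every $\alpha$-component $B$ of its core satisfies at least one of the following:*

1. *some $S\in\mathcal S_{\rm abs}$ $\alpha$-exposes $B$;*
2. *every c-component of $B$ is c-exposed by some $S\in\mathcal S_{\rm base}$.*

*The condition can be checked in time polynomial in $n$ and the number of experiments. If it holds, the query is a rational function of the data.* [Proof in App. B.7.]

The two levels can therefore supply different $\alpha$-components of a query. They can never combine to supply a component that neither supplies alone.

**Example 3.** In the front-door graph with $L=\{1,2\}$, the core of $P(a_3\mid do(a_1))$ has components $\{2\}$ and $\{3\}$. The set $\{1,2,3\}$ is an $\alpha$-hedge for $\{3\}$. So no formula at all recovers the effect from abstract observations. If either $\alpha_1$ or $\alpha_2$ is bijective, all tied sets are c-connected and the front-door formula is valid again.

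Now keep $L=\{1,2\}$ and add $3\to5$, $4\to5$ and $4\leftrightarrow5$. The core of $P(a_5\mid do(a_1,a_4))$ has components $\{2\},\{3\},\{5\}$. Base observations supply all but $\{5\}$. An abstract experiment on $A_4$ supplies all but $\{3\}$. The effect is identifiable from the two datasets together and from neither alone.

## 6 Relation to Other Functional Abstractions

Constructive $\tau$-abstractions (Beckers and Halpern, 2019) and the invariance condition of Xia and Bareinboim (2024) constrain the base model at each exogenous value. When all cluster interventions are allowed, they make $\alpha_i(V_i)$ a function of the exogenous inputs of the cluster and the *abstract* values of its parents. The abstract family is then a $(G,\emptyset)$-family, and the usual calculus applies.

Schooltink and Zennaro (2025) match the maps that make up $\alpha$-abstractions and constructive $\tau$-abstractions. Our results show that the two notions of consistency nevertheless license different inferences. The difference is the passage from c-components to $\alpha$-components.

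## 7 Conclusion

We have extended the alignment of graphical and functional abstractions to range maps that lose information. The PCDAG and the set of lossy clusters together determine the equality constraints, the valid rules of the do-calculus and the identifiable effects. An algorithm that learns abstractions can use Thm. 4 to check in advance whether compressing given clusters endangers a target effect.

As for Cluster DAGs, completeness refers to all base models with the given cluster graph. Knowledge of the structure inside clusters, or a bound on their ranges, may permit further conclusions. We have also left aside inequality constraints and datasets that mix the two resolutions within one record.

## Appendix A. Supplements

### A.1 Cumulants of a Family

Put $p_S=r_Sq_S$. Conditions (C1) and (C3) keep their form, while (C2) becomes $\mathbb E_ip_S=p_{S\setminus\{i\}}$. As in the moment–cumulant relation (Speed, 1983), define functions $\kappa_B(a)$ for nonempty $B$ recursively by
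$$p_S=\sum_{\pi\text{ partition of }S}\ \prod_{B\in\pi}\kappa_B .\tag{4}$$
Each $\kappa_B$ is a polynomial in the $p_S$ with $S\subseteq B$. The uniform family has $\kappa_{\{i\}}=1$ and all other cumulants zero.

**Lemma 4 (Parametrization).** *Conditions (C1)–(C3) hold if and only if, for all nonempty $B$:*

- **(K1)** *$\kappa_B$ depends only on $a_{\mathrm{fam}(B)}$;*
- **(K2)** *for each sink $i$ of $B$, $\mathbb E_i\kappa_B$ equals $1$ if $B=\{i\}$ and $0$ otherwise;*
- **(K3)** *$\kappa_B=0$ unless $B$ is tied.*

*Proof.* By induction, it suffices to assume (K1)–(K3) for the proper subsets of $S$ and prove that the two sets of conditions are equivalent at $S$. This is clear for $|S|=1$. For $|S|\ge2$, write $p_S=\kappa_S+p_S^\circ$, where $p_S^\circ$ collects the partitions with at least two blocks.

First, $p_S^\circ$ depends only on $a_{\mathrm{fam}(S)}$. So (C1) and (K1) are equivalent.

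Second, let $i$ be a sink of $S$. In each product in $p^\circ_S$, only the block containing $i$ involves $a_i$, and $i$ is a sink of that block. Averaging kills the product unless this block is $\{i\}$. Hence $\mathbb E_ip_S^\circ=p_{S\setminus\{i\}}$, and (C2) and (K2) are equivalent.

Third, (C3) and (K3) are both vacuous if $S$ is tied. Suppose it is not. Only partitions into tied sets contribute to $p_S^\circ$, and these refine the partition into $\alpha$-components. Hence $p_S^\circ=\prod_Bp_B$ over those components, and (C3) and (K3) are equivalent. ∎

### A.2 Constructing Base Models

**Lemma 5 (Realization).** *Fix $G$, $L$ and a vertex $i_0$. There are integers $m_i\ge0$, with $m_i=0$ for $i\notin L$, for which the following holds. Let $v_i=(a_i,h_i)$ with $h_i\in\{\pm1\}^{m_i}$, and let $\alpha_i(v_i)=a_i$. For each $\gamma\in(0,1)$ there is $\delta>0$ such that every $\delta$-uniform $(G,L)$-family $q$ can be assigned an SCM over $V_1,\dots,V_n$, with graph $G$ and family $Q$, so that:*

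*(a) Eq. (1) holds;*

*(b) $Q$ is $\gamma$-uniform;*

*(c) if $q$ and $q'$ agree on all $S\not\supseteq B$, and $C\subseteq B$ is c-connected with $i_0\in C$, then $Q$ and $Q'$ agree on all $S\not\supseteq C$.*

*Proof.*

**Terms.** Let $B$ be tied with $|B|\ge2$. The functions satisfying (K1) and (K2) for $B$ form a tensor product space. It has a basis of products $g=\prod_{j\in\mathrm{fam}(B)}g_j(a_j)$ with $\mathbb E_jg_j=0$ for each sink $j$ of $B$. Fix such bases, and call each pair $t=(B_t,g_t)$ of a set and a basis function a *term*. By Lemma 4, there are unique coefficients $\theta_t$ such that $\kappa_B=\sum_{t:B_t=B}\theta_tg_t$ whenever $|B|\ge2$.

We factor each term $(B,g)$ over the members of $B$. For each $j\in\mathrm{pa}(B)$ choose a child $c(j)\in B$. Let $\rho_j=g_j$ for sinks of $B$, let $\rho_j=\psi_j$ for the other members of $B$, and let $\rho_j=1$ outside $B$. For $i\in B$ put
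$$w_{t,i}=\rho_i(a_i)\prod_{j:\,c(j)=i}\frac{g_j(a_j)}{\rho_j(a_j)} .$$
No denominator vanishes, since sinks of $B$ are not in $\mathrm{pa}(B)$. The function $w_{t,i}$ depends only on $a_i$ and $a_{\mathrm{pa}(i)}$. Moreover, $\mathbb E_iw_{t,i}=0$ and $\prod_{i\in B}w_{t,i}=g$.

**Signs.** Each term $t$ receives its own signs, attached to edges inside $B_t$.

- Each bidirected edge receives an independent, uniform, exogenous sign, read by its two endpoints.
- Unless $B_t$ is c-connected, each edge $i\to j$ with $i\in L$ receives a hidden sign, which is a coordinate of $h_i$.

This defines $m_i$. Let $s_{t,i}$ be the product of the signs of $t$ on edges with endpoint $i$.

**Mechanisms.** Given its parents and exogenous signs, $V_i$ uses private noise to take the value $(a_i,h_i)$ with probability
$$\frac1{r_i2^{m_i}}\Big[\kappa_{\{i\}}(a)+\sum_{t:\,i\in B_t}\varepsilon_{t,i}\,w_{t,i}(a)\,s_{t,i}\Big].\tag{5}$$
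These numbers sum to one, because the bracket averages to one over $a_i$.

To choose the $\varepsilon_{t,i}$, designate a leader in each $B_t$, namely $i_0$ whenever $i_0\in B_t$. Fix $\eta\in(0,1)$. Put $\varepsilon_{t,i}=\theta_t\eta^{1-|B_t|}$ for the leader and $\varepsilon_{t,i}=\eta$ otherwise, so that $\prod_i\varepsilon_{t,i}=\theta_t$. For small $\delta$ we have $|\theta_t|\le\eta^n$ and $|\kappa_{\{i\}}-1|\le\eta$. Every bracket is then $1+O(\eta)$, uniformly in $q$. Choosing $\eta$ from $\gamma$, and then $\delta$ from $\eta$, makes (5) positive and gives (b).

**Proof of (a).** The quantity $r_S\sum_{h_S}Q_S(v)$ is the average, over $h_S$ and the exogenous signs, of the product of the brackets of all $i\in S$. Expand this product. In each summand, every $i\in S$ selects either $\kappa_{\{i\}}$ or one term. Let $W_t\subseteq B_t\cap S$ be the set of vertices that select $t$.

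Suppose that $\emptyset\ne W_t\ne B_t$ for some $t$. Since $B_t$ is tied, there is an arc $i\Rightarrow j$ from $W_t$ to $B_t\setminus W_t$. If $B_t$ is c-connected, we take one that comes from a bidirected edge. The sign of $t$ on the corresponding edge occurs exactly once in the summand. It is either exogenous or a coordinate of $h_i$ with $i\in S$. So it is averaged over, and the summand vanishes.

In the remaining summands, the selected terms have disjoint sets $B_t\subseteq S$. Each of their signs occurs twice, so each such term contributes $\theta_tg_t$. These summands add up to the right side of (4), whatever the value of $h_{N\setminus S}$. This proves (a).

**Proof of (c).** The cumulants of $q$ and $q'$ agree on sets not containing $B$. So only the mechanism of $i_0$ can differ between the two models, and we may assume $i_0\in S$. Since $C\not\subseteq S$, we then have $|B|\ge2$. Thus the mechanisms differ only in the coefficients $\varepsilon_{t,i_0}$ with $B_t\supseteq B$.

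Expand $Q_S$ as above, now averaging only over the exogenous signs. If $i_0$ selects such a term $t$, then $W_t$ contains $i_0$ but not all of $C$. Some bidirected edge inside $C$ has exactly one endpoint in $W_t$, and its sign makes the summand vanish. Hence $Q_S=Q'_S$. ∎

For $L=\emptyset$ there are no hidden signs. This gives two consequences, valid on any finite ranges of size at least two.

- **(R1)** Every sufficiently uniform $(G,\emptyset)$-family is the family of an SCM with graph $G$ on the same ranges.
- **(R2)** Every sufficiently uniform family satisfying (C1) and (C2) is the family of some SCM on the same ranges.

To obtain (R2), apply (R1) after adding all bidirected edges to $G$, which makes (C3) vacuous.

### A.3 Faithful Base Models

Thms. 2(b) and 3 are unchanged if base models are required to be faithful. To see this, let the $\kappa_{\{i\}}$, subject to (K1) and (K2), and the $\varepsilon_{t,i}$ in (5) range over a small open neighbourhood of $\kappa_{\{i\}}=1$, $\varepsilon_{t,i}=0$. By (R2), each point gives a member of $\mathfrak A(G,L)$. All sufficiently uniform $(G,L)$-families arise in this way.

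For each d-connection in $G$, the corresponding independence of base variables is a polynomial condition on these parameters. We claim that it does not hold identically. Set $\varepsilon_{t,i}=0$ whenever $B_t$ is not c-connected. The hidden signs become independent noise, and we still obtain every sufficiently uniform $(G,\emptyset)$-family. For $L=\emptyset$, the criterion stated after Thm. 3 is separation in the undirected graph on $D$ in which $\mathrm{fam}(C)$ is made complete for each c-component $C$. This is equivalent to d-separation (Richardson, 2003). Lemma 1 with $L=\emptyset$ therefore supplies a family that violates the independence.

Faithful base models are thus dense in the neighbourhood. By continuity, an identity that holds for them holds for all sufficiently uniform $(G,L)$-families. The necessity arguments for the two theorems use only such families.

## Appendix B. Proofs

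### B.1 Proof of Theorem 1

In the mechanisms of $V_i$, recursively substitute the mechanisms of remainder variables and of members of $V_i$, as in Schooltink and Zennaro (2025). This gives an equation $V_i=F_i(V_{\mathrm{pa}(i)},\mathbf U_i)$ that is valid under all interventions on other clusters. The sets $\mathbf U_i$ and $\mathbf U_j$ of exogenous variables are disjoint unless $i=j$ or $i\leftrightarrow j$. Since $G$ is acyclic,
$$Q_S(v)=P\big(F_i(v_{\mathrm{pa}(i)},\mathbf U_i)=v_i\text{ for all }i\in S\big).$$
Conditions (C1) and (C2) can be read off this expression. Independence of the exogenous variables gives the factorization over c-components. So $Q$ is a $(G,\emptyset)$-family.

By (1) and the surjectivity of the $\alpha_i$, the family $q$ inherits (C1) and (C2).

For (C3), choose an $\alpha$-component $B$ of $S$ with no arc into $S\setminus B$. One exists, because the strongly connected components of a directed graph are acyclically ordered. No bidirected edge joins $B$ to $S\setminus B$, so $Q_S=Q_{S\setminus B}Q_B$. Any parent of $S\setminus B$ in $B$ lies outside $L$, so its base value is determined by $a$. Hence $Q_{S\setminus B}$ stays constant as $v_B$ ranges over $\alpha_B^{-1}(a_B)$.

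Now sum over $v_B$ first in (1). By (1) for $B$, the factor $Q_B$ sums to $q_B(a)$, whichever $v_{S\setminus B}\in\alpha_{S\setminus B}^{-1}(a_{S\setminus B})$ is used. Summing over $v_{S\setminus B}$ then gives $q_S=q_{S\setminus B}\,q_B$. Induction on the number of components completes the proof. ∎

### B.2 Proof of Theorem 2

For (a), Lemma 5 provides a positive base model satisfying (1). Each of its variables is one cluster, so its PCDAG is $G$. Statement (R2) provides an SCM $\mathcal M'$ with family $q$. Together they form a member of $\mathfrak A(G,L)$.

In (b), one direction follows from Thm. 1. For the other, let $f$ vanish throughout $\mathfrak A(G,L)$, and let $q$ be a $(G,L)$-family with cumulants $\kappa$. Let $\kappa^{\rm u}$ be the cumulants of the uniform family. Conditions (K1)–(K3) are affine, so $(1-s)\kappa^{\rm u}+s\kappa$ defines a $(G,L)$-family $q^{(s)}$ for every real $s$. By (a), the polynomial $s\mapsto f(q^{(s)})$ vanishes near $s=0$. It therefore vanishes at $s=1$. ∎

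### B.3 Proof of Lemma 1

Put $O=Y\cup Z$. In this proof, "component" means $\alpha$-component of $D$. By definition, $\mathrm{fam}(D)\subseteq D\cup X$, and each vertex of $D\setminus O$ has a child in $D$. Summing out $N\setminus(X\cup D)$ in reverse topological order by (C2) shows that $q_D$ is the law of $A_D$ under $do(a_X)$.

**Chains.** A *chain* consists of distinct components $B_0,\dots,B_m$, starting at the given $B_0$, and distinct vertices $u_1,\dots,u_m\in D\setminus O$ such that
$$u_j\in\mathrm{fam}(B_{j-1})\cap\mathrm{fam}(B_j),\qquad \mathrm{fam}(B_m)\cap Y\ne\emptyset .$$
A shortest sequence of links from $B_0$ to a component $B$ with $\mathrm{fam}(B)\cap Y\ne\emptyset$ is a chain. Call $u_j$ a *fork* if $u_j\notin B_{j-1}\cup B_j$. Fix a chain with the fewest forks.

**Routing the sinks.** Start with $\mathcal B=\{B_0,\dots,B_m\}$. Whenever a member of $\mathcal B$ has an untreated sink $x\notin O\cup\{u_1,\dots,u_m\}$, choose a child of $x$ in $D$. Let $B(x)$ be the component of that child, add it to $\mathcal B$, and call $x$ *routed*. Note that $x\notin B(x)$. All members of $\mathcal B$ lie in $K$.

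We claim that no fork lies in a member of $\mathcal B$. Suppose that a fork $u_j$ lies in $B'\in\mathcal B$. Take a shortest sequence of routing steps, possibly empty, from a chain component $B_l$ to $B'$. Its components are distinct, and only the first lies on the chain. Each step uses a routed vertex belonging to the component it leaves. These vertices are distinct, differ from all $u_k$, and create no forks. We form a new chain as follows.

- If $l<j$, follow the chain to $B_l$, follow the routing steps to $B'$, pass through $u_j$ to $B_j$, and continue to $B_m$.
- If $l\ge j$, follow the chain to $B_{j-1}$, pass through $u_j$ to $B'$, follow the routing steps backwards to $B_l$, and continue to $B_m$.

In both cases $u_j$ is no longer a fork and no new fork appears. This contradicts minimality and proves the claim.

**The sets $T_B$.** Fix $y\in\mathrm{fam}(B_m)\cap Y$ and place vertices as follows.

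- Put each $u_j$ in $T_{B_{j-1}}$ and $T_{B_j}$.
- Put each routed sink $x$ of $B$ in $T_B$ and $T_{B(x)}$.
- Put each sink of $B\in\mathcal B$ that lies in $O$ in $T_B$.
- Put $y$ in $T_{B_m}$ and each element of $J$ in $T_{B_0}$, skipping those already placed.

Then $T_B\subseteq\mathrm{fam}(B)$. Also, $T_B$ contains every sink of $B$; for a sink of the form $u_j$ this follows from the claim. Each vertex of $D\setminus O$ lies in zero or two of these sets, and each vertex of $O\cup X$ in at most one. The shared vertices connect $\mathcal B$. Let $T=(O\cup X)\cap\bigcup_BT_B$.

**Verification.** The family (2) satisfies (C1). It satisfies (C3), since a tied subset of $S$ lies in one $\alpha$-component of $S$. If $i$ is a sink of $S$, then $a_i$ can occur only in the factor of a member $B\subseteq S$ containing $i$. In that case $i\in T_B$, so this factor averages to one. This gives (C2).

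Finally, expand $r_Dq_D$ over the subsets of $\mathcal B$ and average over $a_{D\setminus O}$. For a nonempty proper subset, some shared vertex occurs exactly once, so the summand vanishes. For the full subset, every shared vertex $i$ contributes $\mathbb E_i\psi_i^2=1$. The average is therefore $1+\psi_T\prod_B\theta_B$. Averaging this over $a_Y$ gives one, since $y\in T$. The stated value of the query follows. ∎

### B.4 Proof of Theorem 3

**(a)** As noted in App. B.3, the law of $A_D$ under $do(a_X)$ is $q_D$. By (C3), $q_D=q_K\,q_{D\setminus K}$. A vertex of $D\setminus Z$ in $\mathrm{fam}(B)$ links the component $B$ to the component containing that vertex. By (C1), it follows that $q_K$ does not depend on $a_{D\setminus(K\cup Z)}$, and that $q_{D\setminus K}$ does not depend on $a_{K\setminus Z}$. Since $Y\subseteq K$, the sum of $q_{D\setminus K}$ over $a_{D\setminus(K\cup Z)}$ cancels from the conditional probability. This leaves (3).

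**(b)** If $j\notin\mathrm{fam}(K)$, then (3) does not involve $a_j$. Otherwise, apply Lemma 1 with $J=\{j\}$ to a component $B_0$ with $j\in\mathrm{fam}(B_0)$. For small nonzero parameters, the family arises in $\mathfrak A(G,L)$ by Thm. 2(a), and its query depends on $a_j$.

**(c)** Sufficiency follows from (3). For necessity, suppose that some $\alpha$-component $B_0$ of $K_1$ is not contained in $K_2$. Take the family (2) for the first query and $B_0$, with small nonzero parameters. The first query varies with $\theta_{B_0}$. The second does not, by (3), because $q_{K_2}$ does not. So equal queries have $K_1\subseteq K_2$, and by symmetry $K_1=K_2$.

Now suppose that $j\in K_1\cap Z_1$ but $j\notin Z_2$. Then $j\notin Y$, and $j\notin X_2$ because $j\in K_2$. So the second query does not involve $a_j$. By (b), the first depends on $a_j$ in some abstraction, a contradiction. Symmetry completes the proof. ∎

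### B.5 Proof of Lemma 2

Assume $B\subseteq S$ and start from $F=S$. Apply the following steps for as long as possible:

1. if $F$ has a sink outside $B$, delete it;
2. if $F$ is not tied, replace it by its $\alpha$-component containing $B$.

After at most $n$ steps, $F$ is tied and has all its sinks in $B$. So it is either $B$ or an $\alpha$-hedge for $B$. Every $\alpha$-hedge inside $F$ survives both steps. Hence the procedure ends at $B$ exactly when $S$ $\alpha$-exposes $B$.

It remains to update $q_F$ along the way. For step 1 we use (C2). For step 2, order $F$ topologically. The functions $q_{F_{\le i}}$ and $q_{F_{<i}}$ of its initial segments are marginals of $q_F$ by (C2). By (C3), every $F'\subseteq F$ satisfies $q_{F'}=\prod_Eq_{F'\cap E}$, where $E$ ranges over the $\alpha$-components of $F$. So for $i\in E$ we have $q_{F_{\le i}}/q_{F_{<i}}=q_{E_{\le i}}/q_{E_{<i}}$. Telescoping gives
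$$q_E=\prod_{i\in E}\frac{q_{F_{\le i}}}{q_{F_{<i}}}.\qquad∎$$

### B.6 Proof of Lemma 3

Condition (C1) concerns one set at a time, so it holds for the splice.

For (C2), let $i$ be a sink of $S$. If $B\not\subseteq S\setminus\{i\}$, the two families agree at $S\setminus\{i\}$, and the identity holds whichever is used at $S$. Otherwise $i\notin B$. Then $i$ belongs to no $\alpha$-hedge for $B$ inside $S$, since it would be a sink of that hedge. So $S$ and $S\setminus\{i\}$ either both $\alpha$-expose $B$ or both fail to, and the same family is used on both sides.

For (C3), the two families agree on every $\alpha$-component of $S$ that does not contain $B$. This settles the case $B\not\subseteq S$. If $B\subseteq S$, one component contains $B$ and all its $\alpha$-hedges inside $S$. That component uses the same family as $S$. ∎

### B.7 Proof of Theorem 4

**Sufficiency.** Under condition 1, Lemma 2 computes $q_B$. Under condition 2, apply Lemma 2 to the $(G,\emptyset)$-family $Q$. It computes $Q_C$ for each c-component $C$ of $B$. Their product is $Q_B$, and (1) gives $q_B$. We then obtain $q_K$ from (C3) and the query from (3). Components and links are computable in polynomial time, so Lemma 2 also gives the running time.

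**Necessity.** Let $B$ be an $\alpha$-component of the core that violates both conditions. Choose a c-component $C$ of $B$ that no member of $\mathcal S_{\rm base}$ c-exposes, and a vertex $i_0\in C$. The set $B$ is a maximal tied subset of $D$, and $C$ is a maximal c-connected subset of $D$. Hence $D$ $\alpha$-exposes $B$ and c-exposes $C$.

*Step 1: changing the query.* Apply Lemma 1 with $B_0=B$ and $J=\emptyset$. Let $q^1$ be the family (2) with all parameters equal to a small $\theta>0$. Let $q^0$ be the same family with $\theta_B$ reset to zero. These families agree on all $S\not\supseteq B$, while $q^0_D$ and $q^1_D$ give different values of the query.

*Step 2: hiding the change from the abstract data.* Let $q^2$ be the splice of $q^0$ and $q^1$ at $B$. By Lemma 3, it is a $(G,L)$-family. It agrees with $q^0$ on $\mathcal S_{\rm abs}$ and on all $S\not\supseteq B$. Moreover, $q^2_D=q^1_D$.

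*Step 3: hiding the change from the base data.* Lemma 5 lifts $q^0$ and $q^2$ to base families $Q^0$ and $Q^2$, with the same ranges and maps $\alpha_i$. These are $(G,\emptyset)$-families, and by Lemma 5(c) they agree on all $S\not\supseteq C$. Let $Q^3$ be their splice at $C$, taken with $L=\emptyset$. By Lemma 3, it is a $(G,\emptyset)$-family. It agrees with $Q^0$ on $\mathcal S_{\rm base}$, and $Q^3_D=Q^2_D$.

Each $Q^3_S$ is either $Q^0_S$ or $Q^2_S$. So $Q^3$ satisfies (1) with a family $q^3$ in which each $q^3_S$ is, correspondingly, $q^0_S$ or $q^2_S$. On $\mathcal S_{\rm abs}$ these two coincide, so $q^3$ agrees with $q^0$ there. Also, $q^3_D=q^2_D=q^1_D$.

*Step 4: realizing the models.* The base ranges do not depend on $\theta$, and splicing preserves $\delta$-uniformity. We can therefore choose $\gamma$ in Lemma 5, and then $\theta$, so small that (R1) applies to $Q^3$ and the families $q^0$ and $q^3$ are uniform enough for (R2).

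By (R1), $Q^3$ is the family of a positive SCM with graph $G$. The family $q^3$ inherits (C1) and (C2) from $Q^3$ through (1). By (R2), both $q^0$ and $q^3$ are families of SCMs over the abstract variables.

Thus $(Q^0,q^0)$ and $(Q^3,q^3)$ belong to two members of $\mathfrak A(G,L)$ with the same ranges and range maps. They agree on all data at both levels and disagree on the query. ∎
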